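# The cost of transferring model order reduction from spline and Gaussian kernel spaces to the Hardy space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dózsa, Angino, Krause and Voigt reduce a model built from $n$ kernel slices by mapping it unitarily into the Hardy space $H_2(\mathbb D)$. We determine which order $s$ is needed there to match, up to a bounded factor, the error of the best model of order $r$ in the original space. We admit all linear transformations, which may depend on the kernel centers, and any distortion that is bounded independently of the positions of the centers. In the worst case over the centers, $s\asymp r\log(2n/r)$ for univariate spline kernels of fixed order, including the kernel of scalar ReLU networks. For the Gaussian kernel on the unit ball of $\mathbb R^d$ with $d$ fixed, $s\asymp\min\{n,rn^{1-1/d}\}$. For splines, a distortion arbitrarily close to one suffices, whereas the distortion of our Gaussian construction depends on $n$. Finally, for the Gaussian kernel and almost all centers, every exact isometry needs $s\ge (n-1)/8$, even for $r=1$. In this case the generalized Malmquist–Takenaka transformation is optimal among isometries up to a constant factor.

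**Keywords:** reproducing kernel Hilbert spaces, model order reduction, Malmquist–Takenaka systems, rational approximation, lower bounds.

## 1. Introduction

Model order reduction (MOR) replaces a large model by a small one with nearly the same behavior. For stable linear systems, this amounts to rational approximation in a Hardy space, for which mature algorithms exist [7]. Dózsa, Angino, Krause and Voigt [3] recently made these algorithms available in other reproducing kernel Hilbert spaces (RKHSs). Their generalized Malmquist–Takenaka (GMT) transformation maps the span of $n$ kernel slices unitarily onto a space of rational functions. The model is reduced in this companion space and then mapped back, which gives a *weak* reduced-order model (ROM). They apply the method to support vector machines with Gaussian kernels and to ReLU networks.

Unitarity preserves errors, but it does not preserve order. The GMT image of a single slice can have order $n$. Accordingly, the error bounds in [3] do not compare a weak ROM with the best ROM in the original space. It is natural to hope that a better transformation, possibly only approximately unitary, would make such a comparison possible at the same order.

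Two lines of earlier work bear on this question. Ofek, Pandey and Shalit [13] study the distortion of linear maps that send each slice to a multiple of one slice. Hartz [8] shows that no such isomorphism exists between the Dirichlet space and a quotient of a Drury–Arveson space in finitely many variables. These results concern images of order one.

In sparse regression, Kelner, Koehler, Meka and Rohatgi [9] use the Haar transform to factor the Brownian covariance matrix with a logarithmic loss of sparsity. They also construct covariance matrices that admit no good sparse preconditioner [9, 10]. Sparsity there refers to a fixed coordinate system. Rational functions are more flexible, because their poles can move continuously, merge, or approach the unit circle.

In this study, we find the best order that a linear transformation can guarantee for the spline and Gaussian kernels of [3]. Let $s_\xi(n,r)$ be the least order in the Hardy space that matches order $r$ in the original space for all sets of $n$ centers. The distortion may depend on $n$ and $r$, but not on the centers. Our contributions are the following.

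1. **Spline kernels.** For the spline kernel of order $p$ on an interval (Theorem 4.1),
$$\frac{r\log_2(2n/r)}{3(p+1)^5}\le s_\xi(n,r)\le p\,r\log_2(16n/r).$$
The upper bound holds with any distortion greater than one.

2. **Gaussian kernels.** For the Gaussian kernel on the unit ball of $\mathbb R^d$ (Theorem 5.1),
$$\frac{\min\{n,rn^{1-1/d}\}}{2d(d+1)4^d}\le s_\xi(n,r)\le\min\{n,d\,rn^{1-1/d}\}.$$
In the planar setting of [3], small orders are thus inflated by a factor of about $\sqrt n$. Our bound on the distortion comes from compactness and is not explicit.

3. **Unitary transformations.** For the Gaussian kernel and almost all centers, the images of the slices under any isometry have average order at least $(n-1)/8$ (Theorem 6.1). For the GMT transformation, this average is at most $(n+1)/2$.

The spline upper bound adapts the Haar argument of [9], using the multiwavelets of Alpert [1] on a nonuniform partition as in [5]. The Gaussian lower bound works in the flat limit (see [2]) and uses an auxiliary polynomial in the manner of Sudan's decoder [15]. The Gaussian upper bound rests on a weak form of Green's hyperplane restriction theorem [6], which we prove directly. To our knowledge, the three lower bounds and the Gaussian construction are new.

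Section 2 states the problem, and Section 3 develops the tools shared by the first two lower bounds. Sections 4, 5 and 6 contain the three theorems. Section 7 lists what remains open.

## 2. Problem statement

Let $\mathcal H$ be an RKHS of functions $\Omega\to\mathbb C$ with a strictly positive definite kernel $\xi$ and slices $\xi_x=\xi(\cdot,x)$. For a finite set $X\subset\Omega$, put $V_X=\operatorname{span}\{\xi_x:x\in X\}$. The companion space is $H_2=H_2(\mathbb D)$, with slices $\rho_a(z)=(1-\bar az)^{-1}$. For a finite Blaschke product $B$, put $K_B=H_2\ominus BH_2$. This space is spanned by the slices at the zeros of $B$, together with derivatives of slices at multiple zeros.

**Definition 2.1 (Order, optimal errors).** The *order* $\operatorname{ord}f$ of $f\in H_2$ is the least degree of a finite Blaschke product $B$ with $f\in K_B$. It is infinite if there is no such $B$, and $\operatorname{ord}0=0$. For $G\in\mathcal H$ and $f\in H_2$, let
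$$E_r(G)=\inf_{y_j\in\Omega,\ c_j\in\mathbb C}\Big\|G-\sum_{j=1}^rc_j\xi_{y_j}\Big\|,\qquad \widehat E_s(f)=\inf_{\operatorname{ord}g\le s}\|f-g\|.$$

**Definition 2.2 (Transfer, distortion).** A linear map $T:V_X\to H_2$ is an *$(r,s)$-transfer with distortion $D$* if
$$\|G\|\le\|TG\|\le D\|G\|\quad\text{and}\quad\widehat E_s(TG)\le D\,E_r(G)\qquad(G\in V_X).$$

**Problem statement 2.3 (Companion order).** For $1\le r\le n$, determine the least integer $s=s_\xi(n,r)$ for which there is a finite $D$ such that every $n$-point set $X\subset\Omega$ admits an $(r,s)$-transfer with distortion $D$.

**Remark 2.4.**

(a) Let $P$ be the orthogonal projector onto $TV_X$. A companion ROM $g$ gives the weak ROM $T^{-1}Pg$, whose error is at most $\|TG-g\|$. A transfer therefore guarantees that optimal reduction to order $s$ in $H_2$ yields an error of at most $DE_r(G)$.

(b) The GMT transformation of [3] maps the Gram–Schmidt basis of $\xi_{x_1},\dots,\xi_{x_n}$ to that of $\rho_{\gamma(x_1)},\dots,\rho_{\gamma(x_n)}$, where $\gamma:\Omega\to\mathbb D$ is injective. It is an isometry, the image of $\xi_{x_k}$ has order at most $k$, and every image has order at most $n$. Hence $s_\xi(n,r)\le n$.

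## 3. Preliminaries

### 3.1. Rational functions in the Hardy space

Let $M_B$ denote multiplication by $B$, and let $S^*=M_z^*$ be the backward shift. Write $\Gamma(f)=[\hat f(i+j)]_{i,j\ge0}$ for the Hankel matrix of the Taylor coefficients of $f$. Blaschke products are finite, and we identify those that differ by a unimodular factor. We use the following standard facts [4, 14].

**(M1)** The space $K_B=\ker M_B^*$ has dimension $\deg B$. Moreover, $K_B\cap K_{B'}=K_{\gcd(B,B')}$ and $K_B+K_{B'}=K_{\operatorname{lcm}(B,B')}$. Thus every $f$ of finite order has a *minimal* Blaschke product, which divides $B$ exactly when $f\in K_B$.

**(M2)** For a Blaschke product $\Psi$, the contraction $M_\Psi^*$ is isometric on $K_\Psi^\perp$. It leaves every $K_B$ invariant, and its eigenvalues there are the values of $\overline\Psi$ at the zeros of $B$.

**(M3)** By Kronecker's theorem, $\operatorname{ord}f=\operatorname{rank}\Gamma(f)$. In particular, $\{f:\operatorname{ord}f\le s\}$ is closed, and a polynomial of degree $k$ has order $k+1$. If $\operatorname{ord}f=m$, then $q(S^*)f=0$ for a monic polynomial $q$ of degree $m$ with all roots in $\mathbb D$. Also, $\|\Gamma(f)\|\le\|f\|_\infty$.

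**(M4)** Let $\psi_a(z)=(a-z)/(1-\bar az)$. The unitary operator $U_af=\sqrt{1-|a|^2}\,\rho_a\cdot(f\circ\psi_a)$ maps $K_B$ onto $K_{B\circ\psi_a}$, so it preserves order. The quantity $|\psi_a(a')|$ is the pseudohyperbolic distance between $a$ and $a'$.

**(M5)** For all $N$ and $D>1$, there is a linear map $J:\mathbb C^N\to H_2$ with $\|c\|\le\|Jc\|\le D\|c\|$ that sends each coordinate vector to a function of order one. Indeed, the Gram matrix of the normalized slices at $1-\eta,\dots,1-\eta^N$ tends to the identity as $\eta\to0$.

### 3.2. Reduction to single slices

The first lemma removes poles that are shared by many slices.

**Lemma 3.1 (Deflation).** *Let $|X|\ge r$, and let $T$ be an $(r,s)$-transfer on $V_X$ with distortion $D$. Then $s\ge r$, and there is a linear map $T':V_X\to H_2$ such that*

1. *$\|T'\|\le D$;*
2. *$\|T'G\|\ge\|G\|$ on a subspace of codimension at most $s$;*
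3. *$\operatorname{ord}T'\xi_x\le s/r$ for all $x\in X$.*

*Proof.* Let $A\subset X$ with $|A|\le r$. Every $G\in V_A$ has $E_r(G)=0$, so (M3) gives
$$\operatorname{ord}TG\le s\qquad(G\in V_A,\ |A|\le r).\tag{3.1}$$
Let $B_x$ be the minimal Blaschke product of $T\xi_x$. Put $\Theta_A=\operatorname{lcm}\{B_x:x\in A\}$ and $\Theta_\emptyset=1$.

The space $TV_A$ lies in $K_{\Theta_A}$, but not in $K_B$ for any of the finitely many proper divisors $B$ of $\Theta_A$. Since $TV_A$ is not a finite union of proper subspaces, one of its elements has minimal Blaschke product $\Theta_A$. Hence $\deg\Theta_A\le s$. For $|A|=r$, this gives $r=\dim TV_A\le s$.

Starting from $A=\emptyset$, add $r$ centers successively, each time choosing one that increases $\deg\Theta_A$ the most. At some step the increase is at most $s/r$. Let $\Theta$ be the product $\Theta_A$ just before that step, and put $T'=M_\Theta^*T$. Then $T'\xi_x\in K_{\operatorname{lcm}(\Theta,B_x)/\Theta}$, which proves (3). Statements (1) and (2) follow from (M2), with the subspace $\{G:TG\perp K_\Theta\}$. ∎

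**Remark 3.2.** The lower bounds in Sections 4 and 5 use a transfer only through this lemma, hence only through its norm bounds and (3.1). This has two consequences.

(a) They remain valid if the factor in $\widehat E_s(TG)\le DE_r(G)$ is replaced by any finite constant, even one that depends on $X$.

(b) Let $\Xi$ be the Gram matrix of the slices. By (M5), the lower bounds for $r=1$ also apply to sparse factors. For each $D$, there are centers such that every matrix $F$ with $\Xi\preceq F^*F\preceq D^2\Xi$ has a column with at least that many nonzero entries.

### 3.3. Limits of transformations

We will let the centers coalesce while the distortion stays fixed. The poles of their images may then approach the unit circle. As in concentration-compactness arguments, we split the poles into clusters and recenter each cluster.

**Lemma 3.3 (Splitting into clusters).** *Let $\Theta_\nu$, $\nu\in\mathbb N$, be Blaschke products of bounded degree. Along a subsequence, there are a constant $C$ and linear maps $P^\tau_\nu:K_{\Theta_\nu}\to H_2$, with $\tau$ in a fixed finite set, such that the following hold.*

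1. *For $f\in K_{\Theta_\nu}$, we have $\|f\|\le\sum_\tau\|P^\tau_\nu f\|$ and $\|P^\tau_\nu f\|_\infty\le C\|f\|$.*
2. *For $f\in K_{\Theta_\nu}$, we have $\sum_\tau\operatorname{ord}P^\tau_\nu f\le\operatorname{ord}f$.*
3. *If $f_\nu\in K_{\Theta_\nu}$ is bounded, then a subsequence of $P^\tau_\nu f_\nu$ converges uniformly on $\overline{\mathbb D}$ to a polynomial.*

*Proof.* We may assume that $\Theta_\nu$ has zeros $a_{\nu,1},\dots,a_{\nu,N}$, with $N$ fixed, and that all their pseudohyperbolic distances converge. Call two indices equivalent if the limit is zero, and let $\tau$ run over the equivalence classes. This factors $\Theta_\nu$ as $\prod_\tau\Theta^\tau_\nu$. After discarding finitely many $\nu$, zeros from different classes have distance at least some $\theta\in(0,1)$. By (M1), each $f\in K_{\Theta_\nu}$ is uniquely a sum of functions $f^\tau\in K_{\Theta_\nu^\tau}$.

Put $\Psi=\Theta_\nu/\Theta^\tau_\nu$, so that $M_\Psi^*f=M_\Psi^*f^\tau$. By (M2), the restriction of $M_\Psi^*$ to $K_{\Theta^\tau_\nu}$ is a contraction whose determinant has modulus at least $\theta^{N^2}$. Its least singular value is therefore at least $\theta^{N^2}$, and
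$$\|f^\tau\|\le\theta^{-N^2}\|f\|.$$

Choose a zero $a$ of $\Theta^\tau_\nu$ and define $P^\tau_\nu f=U_af^\tau$. The range of $P^\tau_\nu$ is a space $K_B$ of fixed dimension, and the zeros $a'_0,a'_1,\dots$ of $B$ tend to $0$. Its orthonormal Malmquist–Takenaka basis
$$\frac{\sqrt{1-|a'_k|^2}}{1-\overline{a'_k}z}\prod_{j<k}\frac{z-a'_j}{1-\overline{a'_j}z}$$
converges uniformly on $\overline{\mathbb D}$ to the monomials $z^k$. This proves (1) and (3).

Finally, factor the minimal Blaschke product of $f$ as $\prod_\tau B^\tau$ with $B^\tau\mid\Theta_\nu^\tau$. Uniqueness of the splitting gives $f^\tau\in K_{B^\tau}$, and (2) follows from (M4). ∎

The lower bounds in Sections 4 and 5 share the following construction. Put $s=s_\xi(n,r)$. Let $Y$ be a set with $|Y|\le n$, let $x_\nu:Y\to\Omega$ be injective maps, and put $X_\nu=x_\nu(Y)$. Enlarge $X_\nu$ to $n$ points and take an $(r,s)$-transfer whose distortion is independent of $\nu$. Apply Lemma 3.1, and let $T_\nu$ be the restriction of the resulting map to $V_{X_\nu}$.

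Next, apply Lemma 3.3 to the product of the minimal Blaschke products of $T_\nu\xi_x$, $x\in X_\nu$. Put $T^\tau_\nu=P^\tau_\nu T_\nu$. Along a subsequence, the orders
$$m_\tau(y)=\operatorname{ord}T^\tau_\nu\xi_{x_\nu(y)}$$
do not depend on $\nu$. With a constant $C$ independent of $\nu$, we have
$$\sum_\tau m_\tau(y)\le\frac sr\quad(y\in Y),\qquad\|T^\tau_\nu G\|_\infty\le C\|G\|\quad(G\in V_{X_\nu}).\tag{3.2}$$

**Lemma 3.4 (Dimension count).** *In this construction, let $g_{\nu,1},\dots,g_{\nu,q}\in V_{X_\nu}$ have Gram matrices that converge to an invertible matrix. Suppose that $T^\tau_\nu g_{\nu,i}\to u^\tau_i$ for all $i$ and $\tau$, where $u_i^\tau$ is a polynomial of order at most $n_\tau$. Then $\sum_\tau n_\tau\ge q-s$.*

*Proof.* The map $c\mapsto(\sum_ic_iu^\tau_i)_\tau$ on $\mathbb C^q$ has rank at most $\sum_\tau n_\tau$. Suppose that its kernel has dimension greater than $s$. For each $\nu$, the kernel then contains a unit vector $c_\nu$ such that $G_\nu=\sum_ic_{\nu,i}g_{\nu,i}$ lies in the subspace of Lemma 3.1(2). Hence
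$$\|G_\nu\|\le\|T_\nu G_\nu\|\le\sum_\tau\|T^\tau_\nu G_\nu\|\to0.$$
This contradicts the assumption on the Gram matrices. ∎

## 4. Spline kernels and ReLU networks

Fix an integer $p\ge1$ and a number $\kappa\ge0$. On $\Omega=(0,1)$, define
$$\Phi(x)=\left(\sqrt\kappa\,\Big(\frac{x^j}{j!}\Big)_{j=0}^{p-1},\ \frac{(x-\cdot)_+^{p-1}}{(p-1)!}\right)\in\mathbb C^p\oplus L^2(0,1),\qquad\xi(x,y)=\langle\Phi(y),\Phi(x)\rangle,\tag{4.1}$$
where $(x-\cdot)^0_+$ is the indicator function of $(0,x)$. We identify $\xi_x$ with $\Phi(x)$.

For $p=1$, the kernel is $\kappa+\min\{x,y\}$. Up to an affine change of variable and a constant factor, this is the kernel used for ReLU networks in [3]. For $p=2$ and $\kappa=0$, it is the kernel of the beam equation in [3].

**Theorem 4.1 (Companion order of spline kernels).** *For the kernel (4.1) and $1\le r\le n$,*
$$\frac{r\log_2(2n/r)}{3(p+1)^5}\le s_\xi(n,r)\le p\,r\log_2(16n/r).$$
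*The upper bound is achieved with any prescribed distortion $D>1$.*

### 4.1. Proof of the upper bound

The centers cut $(0,1)$ into $n+1$ cells. Let $W$ be the direct sum of $\mathbb C^p$ and the space of functions that are polynomials of degree less than $p$ on each cell. Then $V_X\subset W$.

Starting from $(0,1)$, split each interval with at least two cells into two intervals whose numbers of cells differ by at most one. An interval that is split at depth $\ell$ satisfies $2^\ell\le n$.

For each split interval $I$, consider the functions supported in $I$ that are polynomials of degree less than $p$ on both parts and are orthogonal to all polynomials of degree less than $p$. They form a space of dimension $p$. These spaces, together with $\mathbb C^p$ and the polynomials of degree less than $p$ on $(0,1)$, decompose $W$ orthogonally. Choose an orthonormal basis of $W$ adapted to this decomposition. Let $J:W\to H_2$ be the map from (M5) for this basis, and put $T=J|_{V_X}$.

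For any $y\in\Omega$, the slice $\xi_y$ is orthogonal to the space attached to $I$ unless $y$ is an interior point of $I$. Thus, if $G_r$ is a combination of $r$ slices, the number of nonzero coordinates of its projection $P_WG_r$ is at most
$$2p+p\sum_{2^\ell\le n}\min\{2^\ell,r\}\le p\big(2+(2r-1)+r(\log_2(n/r)+1)\big)\le pr\log_2(16n/r).$$
This bounds the order of $JP_WG_r$. For $G\in V_X$, we also have
$$\|TG-JP_WG_r\|=\|JP_W(G-G_r)\|\le D\|G-G_r\|.$$
Taking the infimum over $G_r$ proves the claim. ∎

### 4.2. Proof of the lower bound

We place the centers on a Cantor-type set. Each scale forces new poles, and a pole that is needed at one center turns out to be needed at many neighboring centers.

**Step 1: the centers.** Put $b=p+1$, $L=\lfloor\log_bn\rfloor$ and $s=s_\xi(n,r)$. We will show that
$$\frac sr\ge\frac{1}{2b^4}\Big(\log_b\frac n{2s}-3\Big).\tag{4.2}$$
This is trivial for $L<2$, so let $L\ge2$. Take $\varepsilon=\varepsilon_\nu\to0$ and put $\delta=\varepsilon^{p-1/2}$. Apply the construction of Section 3.3 to the set of words $Y=\{0,\dots,p\}^L$ and the centers
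$$x_\nu(y)=\frac12+\sum_{\ell=1}^Ly_\ell\varepsilon^\ell.$$
We abbreviate $\xi_{x_\nu(y)}$ to $\xi_y$.

Let $w$ be a word of length $\ell-1$, where $1\le\ell\le L-1$. The words $wi0\cdots0$, $0\le i\le p$, have centers $a+i\varepsilon^\ell$ for some $a$. Their $p$th difference is
$$\sum_{i=0}^p(-1)^i\binom pi\xi_{wi0\cdots0}=\Big(0,\ \varepsilon^{\ell(p-1)}\beta\big(\varepsilon^{-\ell}(\cdot-a)\big)\Big),$$
where $\beta$ is, up to sign, the cardinal B-spline on $[0,p]$. Its norm is $\delta^\ell\|\beta\|_{L^2}$. Let $g_{\nu,w}$ be this difference divided by its norm.

For fixed $\ell$ and small $\varepsilon$, these $b^{\ell-1}$ vectors have disjoint supports, so they are orthonormal. By Lemma 3.3(3), we may pass to a subsequence along which every $T^\tau_\nu g_{\nu,w}$ converges uniformly to a polynomial $u^\tau_w$.

**Step 2: ranks at each scale.** Let $k_\tau(y,\ell)$ be the least $k$ such that $\Gamma(T^\tau_\nu\xi_y)$ is within $o(\delta^\ell)$, in operator norm, of an operator of rank at most $k$. This number is at most $m_\tau(y)$ and is nondecreasing in $\ell$. Put
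$$k_\tau(\ell)=\max_{y\in Y}k_\tau(y,\ell)\quad(1\le\ell\le L-1),\qquad k_\tau(0)=0.$$

The vector $g_{\nu,w}$ combines $b$ slices with coefficients of size $O(\delta^{-\ell})$. Hence $\Gamma(u^\tau_w)$ is a norm limit of operators of rank at most $bk_\tau(\ell)$. By (M3), $\operatorname{ord}u^\tau_w\le bk_\tau(\ell)$. Lemma 3.4 now gives
$$b\sum_\tau k_\tau(\ell)\ge b^{\ell-1}-s.\tag{4.3}$$

**Step 3: propagation to neighbors.** Fix $\tau$ and $1\le\ell\le L-1$, and choose $y$ with $k_\tau(y,\ell)=k_\tau(\ell)$. Let $v$ be the prefix of $y$ of length $\ell$. Take any words $y^1,\dots,y^p\in Y$ that begin with $v$ and have pairwise different letters in position $\ell+1$.

The centers of $y,y^1,\dots,y^p$ lie in an interval $I$ of length $O(\varepsilon^{\ell+1})$. Those of $y^1,\dots,y^p$ are at least $\varepsilon^{\ell+1}/2$ apart. Therefore the Lagrange basis polynomials for these $p$ centers take bounded values $c_1,\dots,c_p$ at the center of $y$.

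Lagrange interpolation reproduces polynomials of degree less than $p$. Thus $\xi_y-\sum_ic_i\xi_{y^i}$ has no component in $\mathbb C^p$. Its function component is supported in $I$ and is bounded by $O(|I|^{p-1})$. Its norm is consequently $O(\delta^{\ell+1})=o(\delta^\ell)$. By (3.2) and (M3),
$$k_\tau(\ell)\le m_\tau(y^1)+\dots+m_\tau(y^p).$$

If each of the prefixes $v0,\dots,vp$ began some word with $pm_\tau<k_\tau(\ell)$, then $p$ such words would violate this inequality. Hence all words with one of these prefixes satisfy $pm_\tau\ge k_\tau(\ell)$. For the uniform distribution on $Y$, this means
$$\mathbb P\big(pm_\tau\ge k_\tau(\ell)\big)\ge b^{-\ell-1}.\tag{4.4}$$

**Step 4: summation over the scales.** By (4.4) and summation by parts,
$$p\,\mathbb Em_\tau=\sum_{j\ge1}\mathbb P(pm_\tau\ge j)\ge\sum_{\ell=1}^{L-1}\big(k_\tau(\ell)-k_\tau(\ell-1)\big)b^{-\ell-1}\ge p\sum_{\ell=1}^{L-1}k_\tau(\ell)b^{-\ell-2}.$$
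Summing over $\tau$ and using (3.2) and (4.3), we obtain
$$\frac sr\ge\sum_{\ell=1}^{L-1}b^{-\ell-3}\big(b^{\ell-1}-s\big)_+.$$
Each $\ell$ with $b^{\ell-1}\ge2s$ contributes at least $1/(2b^4)$. There are at least $L-2-\log_b(2s)$ such indices, and $L>\log_bn-1$. This proves (4.2).

Finally, $u=s/r\ge1$ by Lemma 3.1, so (4.2) implies
$$\log_b(2n/r)\le2b^4u+4+\log_b(2u)\le(2b^4+6)u\le3b^4u.$$
Since $\log_2b\le b$, the lower bound follows. ∎

## 5. Gaussian kernels

Let $\Omega$ be the open unit ball of $\mathbb R^d$, let $\sigma>0$, and let
$$\xi(x,y)=\exp(-\sigma|x-y|^2).\tag{5.1}$$
The support vector machines in [3] correspond to $d=2$.

**Theorem 5.1 (Companion order of Gaussian kernels).** *For the kernel (5.1) and $1\le r\le n$,*
$$\frac{\min\{n,rn^{1-1/d}\}}{2d(d+1)4^d}\le s_\xi(n,r)\le\min\{n,d\,rn^{1-1/d}\}.$$
*The distortion in the upper bound depends only on $n$, $r$, $d$ and $\sigma$.*

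Multiplication by $e^{\sigma|x|^2}$ maps $\mathcal H$ unitarily onto the RKHS with kernel $e^{2\sigma\langle x,y\rangle}$, and it sends slices to nonzero multiples of slices. This leaves $s_\xi(n,r)$ unchanged, so we use the latter kernel throughout this section. Its slices have the expansion
$$\xi_x=\sum_{\alpha\in\mathbb N^d}x^\alpha e_\alpha,\tag{5.2}$$
where the $e_\alpha$ are orthogonal and $\|e_\alpha\|^2=(2\sigma)^{|\alpha|}/\alpha!$.

### 5.1. Proof of the lower bound

The derivatives of $\xi_x$ up to order $h$ span about $h^d$ dimensions. We show that those of a family of rational functions of order $m$ span only $O(hm)$ dimensions in the limit.

**Step 1: the centers.** Put $N_h=\binom{h+d}d$, and note that $N_{2h}\le2^dN_h$. Let $h\ge0$ be maximal with $N_{2h}\le n$. The set $Y=\{y\in\mathbb N^d:y_1+\dots+y_d\le2h\}$ has $N_{2h}$ points and is unisolvent for polynomials of degree at most $2h$. Apply the construction of Section 3.3 with $x_\nu(y)=\varepsilon y$, where $\varepsilon=\varepsilon_\nu\to0$.

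Choose $c_{\alpha,y}$ such that $\sum_yc_{\alpha,y}y^\beta=\delta_{\alpha\beta}$ for $|\alpha|,|\beta|\le2h$. The interpolating polynomial of a vector-valued function $F$ on $\varepsilon Y$ has the coefficients
$$[F]_\alpha=\varepsilon^{-|\alpha|}\sum_yc_{\alpha,y}F(\varepsilon y).$$
If $F(x)=\sum_{|\beta|\le2h}x^\beta F_\beta+O(|x|^{2h+1})$, then
$$[F]_\alpha=F_\alpha+O(\varepsilon)\qquad(|\alpha|\le2h).\tag{5.3}$$
This estimate is uniform over families with a uniform remainder bound.

Put $g_{\nu,\alpha}=[x\mapsto\xi_x]_\alpha\in V_{X_\nu}$. By (5.2) and (5.3), $g_{\nu,\alpha}\to e_\alpha$. Along a subsequence, every $T^\tau_\nu g_{\nu,\alpha}$ converges to a polynomial $u^\tau_\alpha$. Fix $\tau$ and put
$$F_\nu(x)=\sum_{|\alpha|\le2h}x^\alpha T^\tau_\nu g_{\nu,\alpha},\qquad F(x)=\sum_{|\alpha|\le2h}x^\alpha u^\tau_\alpha.$$
For $y\in Y$, the function $F_\nu(\varepsilon y)=T^\tau_\nu\xi_{\varepsilon y}$ has order $m_\tau(y)$. By (M3), it is annihilated by $q_{\nu,y}(S^*)$ for a monic polynomial $q_{\nu,y}$ of degree $m_\tau(y)$.

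**Step 2: an auxiliary polynomial.** Put
$$R_\tau=\Big\lfloor N_h^{-1}\sum_{y\in Y}m_\tau(y)\Big\rfloor.$$
The polynomials $Q(x,z)$ of degree at most $h$ in $x$ and at most $R_\tau$ in $z$ form a space of dimension $N_h(R_\tau+1)>\sum_ym_\tau(y)$. Requiring that $q_{\nu,y}$ divide $Q(\varepsilon y,\cdot)$ imposes at most $m_\tau(y)$ linear conditions. Hence some $Q_\nu$ with a coefficient vector of norm one satisfies all these conditions. Along a subsequence, $Q_\nu\to Q\ne0$.

The $H_2$-valued polynomials $Q_\nu(x,S^*)F_\nu(x)$ have bounded degrees and bounded coefficients, and they vanish on $\varepsilon Y$. By (5.3), their limit $Q(x,S^*)F(x)$ has no terms of degree at most $2h$ in $x$.

**Step 3: orders of the limits.** Let $Q^{(i)}$ and $F^{(j)}$ denote the parts that are homogeneous in $x$ of degrees $i$ and $j$. Let $k\le h$ be minimal with $Q^{(k)}\ne0$. For $0\le j\le h$, the terms of degree $k+j$ give
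$$Q^{(k)}(x,S^*)F^{(j)}(x)=-\sum_{i=1}^jQ^{(k+i)}(x,S^*)F^{(j-i)}(x).\tag{5.4}$$

Fix $x\in\mathbb R^d$ with $Q^{(k)}(x,\cdot)\ne0$. Write $Q^{(k)}(x,z)=z^aq(z)$ with $q(0)\ne0$ and $a\le R_\tau$. On polynomials in $z$, the operator $q(S^*)$ preserves order, and $(S^*)^a$ lowers order by at most $R_\tau$. No polynomial in $S^*$ raises order, and the polynomials below a given order form a linear space. Thus (5.4) yields
$$\operatorname{ord}F^{(j)}(x)\le R_\tau+\max_{i<j}\operatorname{ord}F^{(i)}(x),$$
where the empty maximum is zero.

By induction, $\operatorname{ord}F^{(j)}(x)\le(h+1)R_\tau$ for $j\le h$. This holds for a dense set of $x$. Therefore $\operatorname{ord}u^\tau_\alpha\le(h+1)R_\tau$ whenever $|\alpha|\le h$.

**Step 4: conclusion.** Apply Lemma 3.4 to the vectors $g_{\nu,\alpha}$ with $|\alpha|\le h$. Together with (3.2), it gives
$$N_h-s\le(h+1)\sum_\tau R_\tau\le(h+1)\frac{N_{2h}}{N_h}\,\frac sr\le2^d(h+1)\frac sr.$$
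By the choice of $h$, we have $n<N_{2h+2}\le2^dN_{h+1}\le2^d(d+1)N_h$. Also, $(h+1)^d\le d!\,N_h\le d^dn$. Consequently,
$$\frac n{2^d(d+1)}\le s\Big(1+\frac{2^dd\,n^{1/d}}r\Big)\le2^{d+1}d\,s\max\Big\{1,\frac{n^{1/d}}r\Big\},$$
which is the lower bound. ∎

**Remark 5.2.** For $d=\lceil\sqrt{\log n}\rceil$, the theorem gives $s_\xi(n,1)\ge n\exp(-O(\sqrt{\log n}))$. With this many features, the trivial bound $s_\xi(n,1)\le n$ is sharp up to a factor $n^{o(1)}$, whatever distortion is allowed.

### 5.2. Proof of the upper bound

The Hardy space has one variable. We therefore need to express the functions on $X$ through a single linear form and few multipliers. To make this uniform as centers collide, we do it for arbitrary ideals.

**Lemma 5.3 (Generators over one variable).** *Let $I\subset\mathbb C[x]=\mathbb C[x_1,\dots,x_d]$ be an ideal of codimension $n\ge1$. There are a real linear form $t$ and polynomials $\pi_1,\dots,\pi_m$, with $m\le dn^{1-1/d}$, such that*
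$$\mathbb C[x]=I+\mathbb C[t]\pi_1+\dots+\mathbb C[t]\pi_m.\tag{5.5}$$

*Proof.* The homogeneous parts of top degree of the elements of $I$ span a homogeneous ideal $I'$ of codimension $n$. Let $A_j$ be the space of forms of degree $j$, with a unitarily invariant inner product. Put $W_j=A_j\ominus(I'\cap A_j)$, so that $\sum_j\dim W_j=n$.

For a complex linear form $t$ of norm one, let $\Pi_{t,j}$ be the orthogonal projector onto $A_j\ominus tA_{j-1}$, where $A_{-1}=0$. Then
$$m(t):=\operatorname{codim}\big(I'+t\,\mathbb C[x]\big)=\sum_j\dim(W_j\cap\operatorname{ran}\Pi_{t,j}).$$
Put $k=\lfloor n^{1/d}\rfloor$. Since $\operatorname{rank}\Pi_{t,j}=\dim A_j-\dim A_{j-1}$, the terms with $j<k$ sum to at most $\dim A_{k-1}\le k^{d-1}\le n^{1-1/d}$.

For $j\ge k$, we bound the $j$th term by $\operatorname{tr}(P_{W_j}\Pi_{t,j})$ and average over the unit sphere of forms $t$. The unitary group acts irreducibly on $A_j$. By Schur's lemma, the average of $\Pi_{t,j}$ is therefore the scalar
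$$1-\frac{\dim A_{j-1}}{\dim A_j}=\frac{d-1}{j+d-1}.$$
On average, these terms thus contribute at most $(d-1)n/(k+d-1)\le(d-1)n^{1-1/d}$. Hence $m(t)\le dn^{1-1/d}$ for some complex $t$.

The number $m(t)$ is the corank of multiplication by $t$ on $\mathbb C[x]/I'$. This operator depends linearly on $t$, so its maximal rank is also attained at a real $t$. Fix such a $t$, and choose $m=m(t)$ homogeneous polynomials $\pi_i$ that span $\mathbb C[x]$ modulo $I'+t\,\mathbb C[x]$.

Every $f\in A_j$ can be written as $f=g+tf_1+\sum_ic_i\pi_i$ with $g\in I'\cap A_j$ and $f_1\in A_{j-1}$. Modulo $I$, the form $g$ equals a polynomial of lower degree. Induction on the degree now proves (5.5). ∎

We also use Kergin interpolation [11, 12] in the following form. Given at most $N$ points of $\overline\Omega$ and $f\in C^{N-1}(\overline\Omega)$, there is a polynomial of degree less than $N$ that agrees with $f$ at these points and whose coefficients are bounded by $C(N,d)\|f\|_{C^{N-1}}$.

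For a combination $G=\sum_xc_x\xi_x$ of at most $N$ slices, put $\mu_G(f)=\sum_xc_xf(x)$. Kergin interpolation and (5.2) give
$$|\mu_G(f)|\le C\|f\|_{C^{N-1}}\max_{|\alpha|<N}|\mu_G(x^\alpha)|\le C'\|f\|_{C^{N-1}}\|G\|,\tag{5.6}$$
with constants independent of the centers. By testing against unit vectors, (5.6) extends to smooth functions $f$ with values in a Hilbert space. The choice $f(x)=\xi_x$ gives
$$\|G\|\le C''\max_{|\alpha|<N}|\mu_G(x^\alpha)|.\tag{5.7}$$

We now prove the upper bound in Theorem 5.1. By Remark 2.4(b), it suffices to show that $s_\xi(n,r)\le mr$ for $m=\lfloor dn^{1-1/d}\rfloor$. Suppose otherwise. Then for each $\nu$ there is an $n$-point set $X_\nu$ that admits no $(r,mr)$-transfer with distortion $\nu$.

**Step 1: the limit ideal.** Choose an orthonormal basis $G_{\nu,1},\dots,G_{\nu,n}$ of $V_{X_\nu}$. By (5.6), along a subsequence the functionals $\mu_{G_{\nu,i}}$ converge on every polynomial. Their limits $\mu_i$ are continuous for the $C^{n-1}$ norm. By (5.7), the $\mu_i$ are linearly independent on the polynomials of degree less than $n$. Thus $I=\bigcap_i\ker\mu_i$ has codimension $n$ in $\mathbb C[x]$.

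The space $I$ is an ideal. Indeed, let $f\in I$. By linear independence, there are polynomials $f_\nu\to0$ of degree less than $n$ with $\mu_{G_{\nu,i}}(f-f_\nu)=0$ for all $i$. This says that $f-f_\nu$ vanishes on $X_\nu$. So does $q(f-f_\nu)$ for every polynomial $q$, and in the limit $qf\in I$.

**Step 2: the transformation.** Take $t$ and $\pi_1,\dots,\pi_m$ from Lemma 5.3, adding zero polynomials if necessary. Choose disjoint closed disks $\Delta_1,\dots,\Delta_m\subset\mathbb D$ with real centers $a_1,\dots,a_m$. Rescale $t$ so that $a_j+t(\overline\Omega)$ lies in the interior of $\Delta_j$ for each $j$. Define
$$\Lambda(x)=\sum_{j=1}^m\pi_j(x)\,\rho_{a_j+t(x)},\qquad TG=\mu_G(\Lambda).$$
The linear map $T$ is defined on all finite combinations of slices. It sends a combination of $r$ slices to a function of order at most $mr$. Since $\Lambda$ is smooth, (5.6) with $N=n+r$ gives a constant $C_1$ such that
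$$\|TG\|\le C_1\|G\|\quad\text{for every combination $G$ of at most $n+r$ slices.}\tag{5.8}$$

**Step 3: a uniform lower bound.** We claim that there is a $c>0$ such that $\|TG\|\ge c\|G\|$ on $V_{X_\nu}$ for all large $\nu$. Otherwise, along a subsequence, there are unit vectors $G_\nu\in V_{X_\nu}$ such that $TG_\nu\to0$ and $\mu_{G_\nu}$ converges to a nonzero $\mu\in\operatorname{span}\{\mu_1,\dots,\mu_n\}$.

Let $g$ be a polynomial in one variable. Taking the inner product of $TG_\nu$ with $z\mapsto\overline{g(\bar z)}$ and passing to the limit gives
$$\mu\Big(\sum_{j=1}^m\pi_j\,g(a_j+t)\Big)=0.$$
Fix $j$ and $\ell\ge0$. By Runge's theorem, we can let $g$ converge uniformly to $(z-a_j)^\ell$ on $\Delta_j$ and to zero on the other disks. By Cauchy's estimates, the argument of $\mu$ then converges to $\pi_jt^\ell$ in $C^{n-1}(\overline\Omega)$. Hence $\mu(\pi_jt^\ell)=0$. Since $\mu$ also vanishes on $I$, (5.5) gives $\mu=0$. This contradiction proves the claim.

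By (5.8), we have $\|TG-TG_r\|\le C_1\|G-G_r\|$ for every $G\in V_{X_\nu}$ and every combination $G_r$ of $r$ slices. Thus $c^{-1}T$ is an $(r,mr)$-transfer on $V_{X_\nu}$ with distortion $C_1/c$ for all large $\nu$. This contradicts the choice of $X_\nu$. ∎

## 6. Unitary transformations

We return to the kernel (5.1) and to the exact isometries considered in [3]. For these, a count of parameters rules out any gain beyond a constant factor, and the centers need not be clustered.

**Theorem 6.1 (Near-optimality of the GMT transformation).** *Let $d\ge1$ and $\sigma>0$. For Lebesgue-almost every $(x_1,\dots,x_n)\in\Omega^n$, every linear isometry $T:V_X\to H_2$, where $X=\{x_1,\dots,x_n\}$, satisfies*
$$\sum_{i=1}^n\operatorname{ord}T\xi_{x_i}\ge\frac{n(n-1)}8.$$
*In particular, if $\widehat E_s(TG)\le CE_1(G)$ on $V_X$ for some finite $C$, then $s\ge(n-1)/8$. For the GMT transformation, the sum is at most $n(n+1)/2$.*

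*Proof.* We first show that the numbers $\xi(x_i,x_j)$, $i<j$, are algebraically independent over $\mathbb Q$ for almost all centers. A nonzero rational polynomial in these numbers has the form
$$\sum_kc_k\exp\Big(-\sigma\sum_{i<j}k_{ij}|x_i-x_j|^2\Big).$$
Different multi-indices $k$ give different quadratic forms, as the coefficients of $\langle x_i,x_j\rangle$ show. Choose a point of $\mathbb R^{dn}$ at which these forms take distinct values. Along the ray through this point, the sum is a nontrivial combination of functions $e^{-\lambda t^2}$ with distinct $\lambda$. It is therefore a nonzero real-analytic function on $\mathbb R^{dn}$, and its zero set has measure zero. There are only countably many rational polynomials, so the assertion follows.

Fix such centers and an isometry $T$. Put $f_i=T\xi_{x_i}$ and $m_i=\operatorname{ord}f_i$. We may assume that all $m_i$ are finite. By (M3), the Taylor coefficients of $f_i$ satisfy a recurrence of length $m_i$, so
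$$\hat f_i(k)=\mathbf e_1^\top A_i^kv_i.$$
Here $v_i\in\mathbb C^{m_i}$, $\mathbf e_1$ is the first coordinate vector, and $A_i$ is a companion matrix with spectrum in $\mathbb D$.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of all $A_i$ and $v_i$ and their conjugates. A companion matrix of size $m_i$ has only $m_i$ free entries. Hence $\mathbb F$ has transcendence degree at most $4\sum_im_i$. On the other hand,
$$\xi(x_j,x_i)=\langle f_i,f_j\rangle=(\mathbf e_1\otimes\mathbf e_1)^\top\big(\mathrm{Id}-A_i\otimes\overline{A_j}\big)^{-1}(v_i\otimes\overline{v_j})\in\mathbb F.$$
Therefore $n(n-1)/2\le4\sum_im_i$.

If $\widehat E_s(TG)\le CE_1(G)$ on $V_X$, then $m_i\le s$ for all $i$ by (M3), which gives the second statement. The last statement follows from Remark 2.4(b). ∎

## 7. Conclusions

We determined, up to constants depending on $p$ or $d$, the worst-case order that a linear transformation to the Hardy space needs for a multiplicative error guarantee. For univariate spline kernels, it is $r\log(2n/r)$, and a nearly unitary map attains it. For Gaussian kernels in $d$ variables, it is $\min\{n,rn^{1-1/d}\}$. Exact unitarity raises the Gaussian order to a constant multiple of $n$ for almost all centers. Thus the nondifferentiable ReLU kernel, which motivated the companion space in [3], is much cheaper to transfer than the smooth planar Gaussian kernel.

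These results concern guarantees for weak ROMs that hold for all models with given centers. They do not exclude good performance on individual models. Nor do they bound the error of the projected ROMs of [3], which use the companion space only to select centers.

The centers in the lower bounds of Theorems 4.1 and 5.1 depend on the distortion, and our compactness arguments do not quantify this dependence. In particular, we do not know whether the Gaussian kernel requires an order proportional to $n$ when the distortion is a fixed number greater than one.
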